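# On the Learnability of Possibilistic Theories from Imprecise Teachers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of possibilistic theories from entailments when the teacher knows valuations only up to an error $\varepsilon$ and may answer adversarially within that margin. With an exact teacher, polynomial time learnability is known to carry over from classical logics to their possibilistic extensions. We show that imprecision destroys this transfer. Our main result is that propositional Horn logic nevertheless remains learnable. A possibilistic Horn theory with $m$ clauses over $n$ variables can be learned with membership and equivalence queries in expected polynomial time, so that the valuation of every clause is correct up to $\varepsilon\cdot\mathrm{polylog}(mn)$. A logarithmic loss is unavoidable: error $o(\varepsilon\log n)$ requires queries of superpolynomial total size. We also give sharper upper bounds for sound probably approximately correct learning. For theories without chaining they match the lower bound.

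## 1 Introduction

Uncertain knowledge is usually acquired from sources that are also unsure about their own degrees of certainty. Possibilistic logic represents such knowledge by attaching a valuation to each formula [Dubois et al., 1994]. Persia and Ozaki [2020] initiated its study in the exact learning model of Angluin [1988]. They transferred polynomial time learnability from classical logics to their possibilistic extensions, with propositional Horn logic as the leading example. Their teacher, however, must compare valuations correctly to every decimal place. Neither a human expert nor a trained model can be expected to do this.

**Example 1.** A specialist holds $(\mathsf{Bleeding}\to\mathsf{Anaemia},0.61)$ and $(\mathsf{Anaemia}\to\mathsf{Fatigue},0.60)$, but cannot reliably separate degrees that differ by less than $0.02$. She may confirm both rules at degree $0.61$ and then deny $\mathsf{Bleeding}\to\mathsf{Fatigue}$ at degree $0.59$. Each answer is almost right, yet no possibilistic theory agrees with all three. ◁

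We ask whether almost right answers suffice to learn an almost right theory. Our teacher may answer a membership query arbitrarily whenever the queried degree is within $\varepsilon$ of the true one. The learner must find a theory that gives every formula its true valuation up to $\delta$. The question is how small $\delta/\varepsilon$ can be for a polynomial time learner.

The difficulty is that errors accumulate. A confirmed formula is only known to hold at a slightly lower degree, so a query built from it must be asked at that lower degree. The classical Horn learner refines a stored example up to $n$ times, and each refinement would cost about $\varepsilon$. We show that for some logics the accumulation cannot be avoided (Theorem 3).

Our main result is that for Horn logic the loss can be kept polylogarithmic, regardless of the length of derivations (Theorem 12). It cannot be made smaller than logarithmic (Theorem 4). The table also includes our bounds for the probably approximately correct (PAC) model (Theorem 14). A theory is *flat* if its rules do not chain.

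| Targets | Model | $\delta/\varepsilon$ attainable in polynomial time | Not attainable |
|---|---|---|---|
| Horn | membership and equivalence queries | $O(\log^5 mn)$ | $o(\log n)$ |
| Horn | sound PAC with membership queries | $O(\log^3 mn)$ | $o(\log n)$ |
| flat Horn | sound PAC with membership queries | $O(\log n)$ | $o(\log n)$ |

Our learners are randomised and never overstate a valuation. The lower bounds use no complexity assumption.

**Related Work.** The closest result is that of Persia and Ozaki [2020], which treats $\varepsilon=\delta=0$. For Horn logic it builds on Angluin et al. [1992] and Frazier and Pitt [1993]. Kuželka et al. [2016] learn possibilistic theories from default rules.

Earlier models of fallible teachers assume that answers are omitted at random [Angluin and Slonim, 1994; Bshouty and Eiron, 2002], let the running time grow with the number of faults [Angluin et al., 1997], or confine faults to instances near the boundary of the target concept [A. Blum et al., 1995]. Here the faults are adversarial and can concern exponentially many formulas. S. Blum et al. [2023] show that learning the Horn envelope of a non-Horn teacher is as hard as learning CNF. Corollary 13 gives a tractable case for teachers with graded answers. Bounded errors in values have been studied for numerical models [Lattimore et al., 2020; Bhattamishra et al., 2026]. We know of no earlier guarantee of this kind for logical theories.

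From Angluin et al. [1992] we take the ideas of intersecting counterexamples and storing models. Our merging schedule is the binary counter of Bentley and Saxe [1980]. The counterexamples in Theorem 4 are chosen in the spirit of approximate fingerprints [Angluin, 1990].

Section 2 fixes the model. Section 3 proves the lower bounds, and Section 4 presents the learners.

## 2 Basics

### 2.1 Possibilistic Theories

A *possibilistic knowledge base* (KB) $t$ is a finite set of pairs $(\varphi,\alpha)$, where $\varphi$ is a formula and the valuation $\alpha\in(0,1]$ is a finite decimal. Its *cut* at $\alpha$ is
$$t^*_\alpha=\{\varphi\mid(\varphi,\beta)\in t,\ \beta\ge\alpha\}.$$
The only fact we need about the semantics is that $t\models(\varphi,\alpha)$ iff $t^*_\alpha\models\varphi$ [Dubois et al., 1994]. We write $\mathsf{val}(\varphi,t)$ for the largest such $\alpha$, or $0$ if there is none. Unless $\varphi$ is a tautology, this value is $0$ or a valuation occurring in $t$. If $t\models h$, then $\mathsf{val}(\varphi,h)\le\mathsf{val}(\varphi,t)$ for all $\varphi$.

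Let $V$ be a set of $n$ variables. A *Horn clause* $A\to b$ has a body $A\subseteq V$ and a head $b\in V$. Remark 1 covers the head $\bot$. A Horn KB is *flat* if no variable occurs both in a body and as a head.

Interpretations are subsets of $V$. A set $X$ *violates* $A\to b$ if $A\subseteq X$ and $b\notin X$. In that case $X\cap Y$ also violates the clause, for every $Y\supseteq A$. The models of a Horn KB $H$ are closed under intersection, where the empty intersection is $V$. The least model of $H$ containing $A$ is denoted $H[A]$. It is computable in polynomial time, and $H\models A\to b$ iff $b\in H[A]$.

### 2.2 Learnability

A *learning framework* consists of a set of formulas, called examples, and a set of KBs, which serve as targets and hypotheses. It is *safe* if its set of KBs is closed under subsets. Its possibilistic extension attaches valuations to the formulas of these KBs [Persia and Ozaki, 2020]. In the Horn framework the examples are Horn clauses.

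Fix a target $t$ and a decimal $\varepsilon\in(0,1)$ with $p$ digits.

- A *membership query* $(\varphi,\alpha)$ is answered 'yes' if $\mathsf{val}(\varphi,t)\ge\alpha+\varepsilon$ and 'no' if $\mathsf{val}(\varphi,t)<\alpha-\varepsilon$. Otherwise either answer is allowed.
- An *equivalence query* $h$ is answered 'yes' if $h$ is *$\delta$-close* to $t$, meaning that $|\mathsf{val}(\varphi,h)-\mathsf{val}(\varphi,t)|\le\delta$ for all examples $\varphi$. Otherwise the answer is an example for which this fails.

The teacher's choices may depend on the whole history and need not be consistent.

A *$\delta$-learner* is a randomised algorithm that receives the signature and $\varepsilon$, poses both kinds of queries, and outputs a hypothesis $\delta$-close to $t$. Our Horn learners also receive a bound $m\ge1$ on the number of clauses of $t$ (see Remark 1).

In the PAC model [Valiant, 1984], equivalence queries are replaced by independent examples from an unknown distribution $\mathcal D$. A *sound PAC $\delta$-learner* receives $\eta,\gamma>0$ in addition. With probability at least $1-\gamma$ it outputs $h$ such that
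$$t\models h\qquad\text{and}\qquad\Pr_{\varphi\sim\mathcal D}\big[\mathsf{val}(\varphi,h)<\mathsf{val}(\varphi,t)-\delta\big]\le\eta .$$

The valuation of a single formula is easy to estimate. Logarithms are in base two.

**Lemma 2.** *With $O(p)$ membership queries one can compute an integer multiple $\alpha$ of $\varepsilon$ such that $\alpha\le\mathsf{val}(\varphi,t)<\alpha+3\varepsilon$.*

*Proof.* Run a binary search with the queries $(\varphi,i\varepsilon)$, taking the answer to be 'yes' at $i=0$ and 'no' at $i=\lfloor1/\varepsilon\rfloor+1$. The search ends with 'yes' at some $i$ and 'no' at $i+1$. Put $\alpha=(i-1)\varepsilon$. ∎

## 3 Non-Learnability Results

Say that a learner has *cost* $Q$ if its queries and its output contain at most $Q$ formulas in total. By Markov's inequality, the bounds below also limit the expected running time.

In both proofs we draw the target at random and give the teacher a script that does not depend on it. For a fixed function $F$, the script answers $(\varphi,\alpha)$ with 'yes' iff $\alpha\le F(\varphi)$. This is allowed whenever
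$$F(\varphi)\le\mathsf{val}(\varphi,t)\le F(\varphi)+\varepsilon.\tag{1}$$
The teacher follows the script for as long as its answers are allowed. The scripted run is independent of the target, so we can take a union bound over the formulas written in it.

We first show that the transfer theorem has no robust version.

**Theorem 3.** *There is a safe first-order framework, with polynomial time entailment and a polynomial time exact learner, whose possibilistic extension has the following property. Let $\varepsilon=10^{-p}$, $k=1/\varepsilon$ and $\delta<1/2$. For every learner of cost $Q$ there are a target of size polynomial in $k$ and a teacher for which the output is $\delta$-close with probability at most $Q2^{-k}$.*

*Proof.* Write binary words as ground terms built from a constant and two unary function symbols. For $j\ge1$ and a word $v$, let
$$\theta_{j,v}=G_j(v)\wedge\bigwedge_{u\text{ prefix of }v}P_j(u)\wedge\bigwedge_{0\le i<j}\forall x\,P_i(x).$$
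The KBs are the finite sets of these formulas. The examples are these formulas and the ground atoms $P_j(u)$. A KB entails a ground atom iff the atom is an instance of one of its conjuncts. Hence it entails $\theta_{j,v}$ iff it contains $\theta_{j,v}$.

The classical learner maintains $h\subseteq t$, starting from $h=\emptyset$. If $t$ is nonempty, the learner finds the largest index $J$ in $t$ by querying $P_1,P_2,\dots$ on the empty word. A counterexample $\theta_{j,v}$ is added to $h$. On a counterexample $P_j(u)$, the learner starts from $u$ if $j=J$ and from the empty word otherwise. It appends letters for as long as $P_J$ remains entailed. The resulting word $v$ satisfies $\theta_{J,v}\in t$, and this formula entails the counterexample. Thus every round adds a new member of $t$ to $h$.

For the lower bound, choose $v_1,\dots,v_k\in\{0,1\}^k$ uniformly and put
$$t=\{(\theta_{j,v_j},\,1-(j-1)\varepsilon)\mid1\le j\le k\}.$$
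Let $F(P_j(u))=\max\{0,1-j\varepsilon\}$ and $F(\theta_{j,v})=0$. Then (1) holds for all examples except the formulas of $t$.

On a hypothesis $h$, the script returns a formula of $h$ with valuation above $\delta$, if there is one. This is a counterexample unless the formula occurs in $t$. If there is none, the script returns an atom $P_0(u)$, which has valuation $1$ in $t$ and at most $\delta$ in $h$.

So the learner can succeed only if the scripted run writes a formula of $t$. Each written formula occurs in $t$ with probability at most $2^{-k}$. ∎

For Horn logic, the error must grow by at least a logarithmic factor. For convenience we use $n+1$ variables here.

**Theorem 4.** *Let $n\ge2$ and $C\ge1$ be integers. Put $k=2C+2$, $w=\lceil\log n\rceil$ and $K=\lfloor(n/(2w))^{1/k}\rfloor$. Suppose that $K\ge2$, $\varepsilon\le1/(2k)$ and $\delta=C\varepsilon$. For every learner of cost $Q$ with possibilistic Horn hypotheses, there are a flat target with at most $13n^4$ clauses and a teacher for which the output is $\delta$-close with probability at most*
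$$2^{-n}+13\,Q\,n^{4-K}.$$
*The same bound holds for the success probability in sound PAC learning with $\eta=1/2$.*

If $C=o(\log n)$, then $K\to\infty$ and polynomial cost does not suffice. For constant $C$, the required cost is $2^{n^{\Omega(1/C)}}$.

*Proof.* The variables are $x_1,\dots,x_n,z$. For each $j=1,\dots,k$, the target has $12n^3$ independent clauses $(B\to z,\,1-(j-1)\varepsilon)$, said to be of *level* $j$. Each body $B$ contains each $x_i$ independently with probability $K^{-j}$. The target also contains $(\emptyset\to z,1-k\varepsilon)$, of level $k+1$. Since $k\le n$, there are at most $13n^4$ clauses.

For $A\subseteq\{x_1,\dots,x_n\}$, let $\mathrm{lev}(A)$ be the least $j\in\{1,\dots,k\}$ with $n-|A|\le wK^j$, or $k+1$ if there is none. Put
$$F(A\to z)=1-(\mathrm{lev}(A)-1)\varepsilon.$$
On all other clauses, let $F$ be $1$ for tautologies and $0$ otherwise. This is their true valuation.

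If $\mathrm{lev}(A)=j\le k$, then a random body of level $j$ lies in $A$ with probability at least
$$(1-K^{-j})^{wK^j}\ge4^{-w}\ge1/(4n^2).$$
So $A$ contains no such body with probability at most $e^{-3n}$. Except with probability $2^{-n}$, the left inequality of (1) therefore holds for all clauses.

The right inequality fails for $A\to z$ only if $A$ contains a body of some level $j\le\mathrm{lev}(A)-2$. For such $j$ we have $n-|A|>wK^{j+1}$, so each of these bodies lies in $A$ with probability at most $e^{-wK}\le n^{-K}$. Hence, except with probability $13Qn^{4-K}$, the right inequality holds for all clauses written in the scripted run.

It remains to script the equivalence queries. We may assume $Q<n^K/2$, since otherwise the bound is trivial. Given $h$, consider its non-tautological clauses with valuation at least $1-\delta$.

1. If one has a head other than $z$, return it. Its valuation in $t$ is $0$.
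2. Otherwise, if one has a body $B$ with $\mathrm{lev}(B)=k+1$, return it. By (1), its valuation in $t$ is at most $1-(k-1)\varepsilon<1-2\delta$.
3. Otherwise, each of their bodies omits at most $wK^k\le n/2$ of the $x_i$. It is therefore contained in at most a fraction $2^{-wK}\le n^{-K}$ of the sets $A$ with $n-|A|=wK$. More than half of these sets contain none of the bodies. Return $A\to z$ for one of them. Its valuation is $1$ in $t$ and below $1-\delta$ in $h$.

Outside the two exceptional events, all scripted answers are allowed, and the same three cases show that the output is not $\delta$-close.

For the PAC statement, let $\mathcal D$ be uniform on the clauses $A\to z$ with $n-|A|=wK$. This distribution does not depend on the target. The output is not entailed by $t$ in Cases 1 and 2, and it errs on more than half of $\mathcal D$ in Case 3. ∎

## 4 Polynomial Time Learning

### 4.1 Ladders and Faces

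An imprecise teacher gives no membership oracle for any single cut. It does give an oracle that lies between two cuts.

A *ladder of height $L$* is a chain $T_0\subseteq\dots\subseteq T_{L+1}$ of Horn KBs with at most $m$ clauses each, together with tests numbered $0,\dots,L$. Test $j$ accepts every clause entailed by $T_j$, and accepts only clauses entailed by $T_{j+1}$. Whenever $2(L+1)\varepsilon<\alpha\le1$, the target gives the *ladder at $\alpha$*:
$$T_j=t^*_{\alpha-2j\varepsilon},\qquad\text{test $j$ asks }(\varphi,\ \alpha-(2j+1)\varepsilon).\tag{2}$$
Our aim is to find a KB between $T_0$ and $T_{L+1}$, with $L$ as small as possible.

A set $X\subseteq V$ is *$j$-open* if it violates a clause of $T_j$. To check this, we apply test $j$ to $X\to b$ for all $b\notin X$. If $X$ is $j$-open, some clause is accepted. If some clause is accepted, $X$ is $(j+1)$-open.

The procedure $\mathsf{Close}(R)$ starts with $M=R$. It adds $b\notin M$ to $M$ whenever test $L$ accepts $M\to b$, and stops when all remaining $b$ are rejected. Its output $M$ is a model of $T_L$, and $T_{L+1}\models R\to b$ for all $b\in M$.

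Let $\Omega$ be a list of subsets of $V$, where entries at different positions count as different members. If a clause $r\in T_j$ is violated by some member of $\Omega$, we call
$$D_r=\{Y\in\Omega\mid Y\text{ contains the body of }r\}$$
a *$j$-block*. A *$j$-face* is a subset of a $j$-block. There are at most $m$ blocks, and every $j$-face is a $(j+1)$-face.

**Lemma 5.** *A set $\sigma\subseteq\Omega$ is a $j$-face iff $Y\cap\bigcap\sigma$ is $j$-open for some $Y\in\Omega$. Hence, for $j\le L$, there is a polynomial time procedure, the* $j$-check, *that accepts all $j$-faces and only $(j+1)$-faces.*

*Proof.* If $\sigma\subseteq D_r$ and $Y$ violates $r$, then $Y\cap\bigcap\sigma$ violates $r$. Conversely, suppose this intersection violates $r\in T_j$. All the intersected sets contain the body of $r$, and one of them lacks its head. So $D_r$ is a $j$-block containing $\sigma$. The $j$-check tests openness for each $Y\in\Omega$. ∎

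The next lemma combines $2^d$ faces at the cost of only $d$ steps of the ladder.

**Lemma 6 (Merging).** *Let $j+d\le L$. Given a list of $m2^d$ $j$-faces, one can select in polynomial time $2^d$ entries whose union is a $(j+d)$-face.*

*Proof.* We keep the entries partitioned into groups. A group of rank $i$ has $2^i$ entries, and their union is a $(j+i)$-face. Initially all ranks are $0$.

While no group has rank $d$, some rank $i<d$ has more than $m$ groups, since otherwise there would be at most $m(2^d-1)$ entries. Two of these groups lie in the same $(j+i)$-block. So the $(j+i)$-check accepts the union of at least one pair of groups of rank $i$. We merge any accepted pair into a group of rank $i+1$. ∎

From now on, $N=2^\lambda$ is the least power of two with $\lambda\ge12$ and $N\ge m(n+1)+1$. We put
$$d=\lambda+1,\qquad s=2^d=2N,\qquad q=ms,\qquad\ell=2\lambda+4 .$$
Thus Lemma 6 merges $s$ out of $q$ faces, and $2^\ell\ge8q$. We will merge faces built from random tuples. The teacher influences which tuples are selected, but by the next lemma every selection is good.

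**Lemma 7.** *Let $1\le|W|\le N$, and draw $u$ independent uniform tuples from $W^\ell$. If $u\rho^\ell\le1/2$, then with probability at least $1-2^{-N}$, any $s$ of the tuples together contain more than $\rho|W|$ distinct elements. This applies to $(u,\rho)=(q,1/2)$ and to $(u,\rho)=(4q2^\ell,1/4)$.*

*Proof.* A fixed subset of size at most $\rho|W|$ contains $s$ of the tuples with probability at most $(u\rho^\ell)^s\le2^{-2N}$. There are at most $2^N$ subsets. ∎

### 4.2 Choosing a Head

Merging produces open intersections, but it does not control what they entail.

**Example 8.** Consider $\{x\to c,\ y\to c,\ u\to v\}$. Both $\{x,u\}$ and $\{y,u\}$ entail $c$. Their intersection $\{u\}$ is open but does not entail $c$. ◁

We arrange that every such failure reveals a useful model. The learner keeps a list $\mathcal M$ of models of $T_L$. Let $\mathcal M[B]$ be the intersection of those members of $\mathcal M$ that contain $B$.

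A triple $(Y,c,j)$ is *$\Delta$-stable* if $j+\Delta\le L$, the set $Y$ is $j$-open, and $c\in\mathcal M[B]$ for **every** clause $B\to b$ of $T_{j+\Delta}$ that $Y$ violates. Put
$$L(\Delta)=\lambda\big(\ell(\Delta+1)+d\big).$$

**Lemma 9.** *Let $L=L(\Delta)$. Given $\mathcal M$ and a $0$-open set $X$, one can find in expected polynomial time a $\Delta$-stable triple $(Y,c,j)$ with $Y\subseteq X$ and $c\notin X$.*

*Proof.* Let $\Omega$ consist of $\mathcal M$ and $X$. Only $X$ violates clauses of $T_L$. So for $j\le L$, a set $\sigma\subseteq\mathcal M$ is a $j$-face iff $X\cap\bigcap\sigma$ is $j$-open. In that case
$$E(\sigma)=\Big(\bigcap\sigma\Big)\setminus X$$
is nonempty, because $\bigcap\sigma$ is a model of $T_L$ and $X\cap\bigcap\sigma$ is not.

A *step* takes a $j$-face $\sigma\subseteq\mathcal M$ and a variable $c\notin X$. It applies the $(j+\Delta)$-check to $\sigma\cup\{M\}$ for each $M\in\mathcal M$ with $c\notin M$. If one of these sets is accepted, the step returns it. This is a $(j+\Delta+1)$-face whose intersection omits $c$. If none is accepted, the whole procedure stops and outputs $(X\cap\bigcap\sigma,\,c,\,j)$.

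This output is stable. Suppose $X\cap\bigcap\sigma$ violates a clause $r=B\to b$ of $T_{j+\Delta}$. The members of $\sigma$ are models containing $B$, so they contain $b$, and $X$ violates $r$. If some $M\in\mathcal M$ contained $B$ but not $c$, then $\sigma\cup\{M\}\subseteq D_r$ would have been accepted.

The procedure works in rounds, starting from the $0$-face $\emptyset$. A round begins with a $j$-face $\sigma$ and draws $q$ tuples from $E(\sigma)^\ell$. For each tuple separately, it starts from $\sigma$ and performs $\ell$ successive steps, one for each entry. Unless the procedure stops, this gives $q$ faces of index $j+\ell(\Delta+1)$. We merge $s$ of them into a face $\sigma'\supseteq\sigma$ of index $j+\ell(\Delta+1)+d$.

No entry of the $s$ selected tuples lies in $E(\sigma')$. By Lemma 7, $|E(\sigma')|<|E(\sigma)|/2$ with probability at least $1/2$. If this holds, the round is complete and we continue with $\sigma'$. Otherwise we repeat the round from $\sigma$ and $j$.

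All indices in the first $\lambda$ rounds are at most $L$. Completing these rounds would give an $L$-face $\sigma$ with $|E(\sigma)|<n/2^\lambda\le1$, which is impossible. So the procedure stops earlier. ∎

### 4.3 Choosing a Body

To bound the number of counterexamples, we want a new body to lie inside all stored examples that contain the body of some target clause. In other words, we want a face that includes an entire block. Growing a face one member at a time could use one step of the ladder per member. The next lemma needs only polylogarithmically many steps.

**Lemma 10.** *Let $\Delta=20\lambda^3$, $j+\Delta\le L$ and $|\Omega|\le N$. Given a nonempty $j$-face $\sigma_0$, one can find in expected polynomial time a $(j+\Delta)$-face $U$ such that $\sigma_0\subseteq D\subseteq U$ for some block $D$.*

*Proof.* Shift the indices so that $j=0$. We use the following claim.

**Claim 10.1.** *There is a polynomial time procedure $\mathsf{Quarter}(\sigma,W,e)$, for $\sigma,W\subseteq\Omega$ with $W\neq\emptyset$ and $e+d+1\le\Delta$, that returns either nothing or an $(e+d+1)$-face containing $\sigma$ and at least a quarter of $W$. If some $e$-block contains $\sigma$ and at least half of $W$, it returns nothing with probability at most $2^{1-N}$.*

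*Proof.* Draw $4q2^\ell$ tuples from $W^\ell$, and apply the $e$-check to the union of $\sigma$ with each tuple. If at least $q$ unions are accepted, merge $s$ of them by Lemma 6. Return the result if it contains a quarter of $W$.

Suppose a block as in the claim exists. The expected number of tuples inside it is at least $4q$, and all of these are accepted. By the Chernoff bound, there are fewer than $q$ of them with probability at most $\exp(-q)\le2^{-N}$. By Lemma 7, the merged face contains too little of $W$ with probability at most $2^{-N}$. ∎

We say that a call *errs* if it returns nothing although such a block exists.

An *attempt* starts with $\sigma=\sigma_0$ and has at most $6\lambda^2$ phases. Phase $g=0,1,\dots$ starts with a $\kappa$-face $\sigma$, where $\kappa=g(3\lambda+2)$. For $i=0,\dots,2\lambda-1$ it does the following.

1. Let $U$ consist of $\sigma$ and all $Y\in\Omega$ for which the $(\kappa+i)$-check accepts $\sigma\cup\{Y\}$. If the $(\Delta-1)$-check accepts $U$, output $U$ and stop.
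2. Put $W=U$. Call $\mathsf{Quarter}(\sigma,W,\kappa+2\lambda)$ repeatedly, removing each returned face from $W$, until $W$ is empty or a call returns nothing. This takes at most $1+\log_{4/3}N\le3\lambda$ calls.
3. If $W$ is empty, replace $\sigma$ by a uniformly chosen face among those just returned, and end the phase. Otherwise, add a uniformly chosen member of $W$ to $\sigma$.

The attempt fails if a phase does not end within its $2\lambda$ iterations, or if all phases end without an output.

The set $\sigma$ only grows. At the start of iteration $i$ it is a $(\kappa+i)$-face, since $W\subseteq U$. At the end of a phase its index is $\kappa+2\lambda+d+1=\kappa+3\lambda+2$, as the next phase requires. These indices never exceed $6\lambda^2(3\lambda+2)\le\Delta-1$.

Any output is correct. It is a $\Delta$-face because it was accepted. Moreover, $\sigma$ lies in some $(\kappa+i)$-block $D$, and Step 1 puts every member of $D$ into $U$.

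We now bound the probabilities of three events that cover all failures.

*Some call errs.* There are at most $36\lambda^4$ calls, so this has probability at most $36\lambda^42^{1-N}$.

*No call errs, but some phase does not end.* Fix a phase and a $(\kappa+2\lambda)$-block $D$. Suppose that $\sigma\subseteq D$ and that the last call in Step 2 returned nothing without erring. Then $D$ contains less than half of $W$, so Step 3 keeps $\sigma$ inside $D$ with probability at most $1/2$. The probability that this happens $2\lambda$ times is at most $N^{-2}$. But after $2\lambda$ additions, $\sigma$ lies in some $(\kappa+2\lambda)$-block. A union bound over blocks and phases gives $6\lambda^2/N$.

*All phases end without an output.* Fix a $(\Delta-1)$-block $D$. When a phase ends, $U$ has been rejected in Step 1, so $U\not\subseteq D$. The at most $3\lambda$ returned faces cover $U$, so one of them is not contained in $D$. Hence the probability that all phases end with $\sigma\subseteq D$ is at most
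$$\Big(1-\frac1{3\lambda}\Big)^{6\lambda^2}\le N^{-2}.$$
But the final $\sigma$ lies in some $(\Delta-1)$-block. A union bound gives $1/N$.

For $\lambda\ge12$, the three bounds sum to less than $1/2$. We repeat attempts until one succeeds. ∎

### 4.4 The Learner

We first treat a single ladder.

**Lemma 11.** *Let $\Delta=20\lambda^3$ and $L=L(\Delta)=O(\lambda^5)$. There is an update procedure that maintains a Horn KB $H$, initially empty, with $T_{L+1}\models H$. It may be called on any clause entailed by $T_0$ but not by $H$. Each call takes expected time polynomial in $m$ and $n$, and every sequence of calls has length polynomial in $m$ and $n$.*

*Proof.* Besides $H$, we keep the list $\mathcal M$ and a list $\Omega_{c,j}$ for each $c\in V$ and $0\le j\le L$. All are initially empty. A call on $A\to b$ proceeds as follows.

1. Put $X=H[A]$. This set contains $A$ but not $b$, so it is $0$-open.
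2. Obtain $(Y,c,j)$ from $X$ by Lemma 9, and append $Y$ to $\Omega_{c,j}$.
3. Apply Lemma 10 to $\Omega_{c,j}$ and its $j$-face $\{Y\}$, obtaining $U$. Put $R=\bigcap U$ and $M=\mathsf{Close}(R)$.
4. If $c\in M$, add $R\to c$ to $H$. Otherwise, *reset*: add $M$ to $\mathcal M$ and empty all the lists $\Omega_{c',j'}$.

By the properties of $\mathsf{Close}$, we always have $T_{L+1}\models H$, and $\mathcal M$ consists of models of $T_L$.

**Claim 11.1.** *There are at most $mn$ resets.*

*Proof.* The list $\mathcal M$ changes only at resets. So $(Y',c,j)$ is $\Delta$-stable for every current member $Y'$ of $\Omega_{c,j}$. As $U$ is a $(j+\Delta)$-face, $R$ contains the body $B$ of a clause of $T_{j+\Delta}$ that some such $Y'$ violates. By stability, $c\in\mathcal M[B]$.

At a reset we have $B\subseteq M$ and $c\notin M$, so $\mathcal M[B]$ loses $c$. The sets $\mathcal M[B]$ never grow. There are at most $m$ bodies, and each of their sets can shrink at most $n$ times. ∎

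**Claim 11.2.** *In a period without resets, at most $m(n+1)$ calls use a given list $\Omega_{c,j}$.*

*Proof.* By Lemma 10, each such call has a clause $r\in T_{L+1}$ with $Y\in D_r\subseteq U$. Charge the call to $r$, and let $I=\bigcap D_r$ at that moment. Then $R\subseteq I$, and the call adds $R\to c$ to $H$.

Consider a later call in the period that uses the same list and is charged to $r$. Let $X'$ and $Y'\subseteq X'$ be its sets. Since $X'$ is a model of $H$ and $c\notin X'$, we have $R\not\subseteq X'$. Therefore $I\not\subseteq Y'$. As $Y'$ joins $D_r$, the intersection of $D_r$ is now strictly smaller than $I$. So each clause is charged at most $n+1$ times. ∎

Applied to the calls already completed, Claim 11.2 shows that the list in Step 3 has at most $m(n+1)+1\le N$ members, as Lemma 10 requires. There are $n(L+1)$ lists, so the two claims bound the number of calls by a polynomial. ∎

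We can now prove the main result.

**Theorem 12.** *There is a constant $C$ such that, for every $\varepsilon$ and every $\delta\ge C\varepsilon\log^5(2mn)$, possibilistic Horn KBs with at most $m$ clauses over $n$ variables have a $\delta$-learner that runs in expected time polynomial in $m$, $n$ and $p$. Its output is always correct, and all its hypotheses are entailed by the target.*

*Proof.* Take $L$ from Lemma 11, and choose $C$ so that $\delta\ge(2L+5)\varepsilon$. Write $\alpha^-=\alpha-2(L+1)\varepsilon$. For each value $\alpha$ that it encounters, the learner runs a copy of Lemma 11 on the ladder (2) at $\alpha$. Let $H_\alpha$ be the KB of this copy. The hypothesis is
$$h=\{(\psi,\alpha^-)\mid\psi\in H_\alpha,\ \alpha\text{ encountered}\}.\tag{3}$$
The KB $T_{L+1}$ of the ladder at $\alpha$ is the cut of $t$ at $\alpha^-$. Hence $t\models h$.

The learner submits $h$ as an equivalence query. Since $t\models h$, a counterexample $\varphi$ satisfies $\mathsf{val}(\varphi,t)>\mathsf{val}(\varphi,h)+\delta$. The learner computes $\alpha$ for $\varphi$ by Lemma 2. Then
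$$\alpha^->\mathsf{val}(\varphi,t)-(2L+5)\varepsilon>\mathsf{val}(\varphi,h)\ge0 .$$
So the ladder at $\alpha$ is defined, and $H_\alpha\not\models\varphi$. Its first KB entails $\varphi$, because $\alpha\le\mathsf{val}(\varphi,t)$. The learner calls the copy for $\alpha$ on $\varphi$ and repeats.

A counterexample is not a tautology, so $\mathsf{val}(\varphi,t)$ is one of the at most $m$ valuations in $t$. Each of these allows at most three values of $\alpha$. Thus there are at most $3m$ copies, and each is called polynomially often. After polynomially many rounds, the teacher must answer 'yes'. ∎

**Remark 1.** Theorem 12 extends to clauses with head $\bot$. Treat $\bot$ as a variable and add $(\bot\to v,1)$ to the target for each $v\in V$. This preserves the valuations of clauses without $\bot$ in the body, and gives valuation $1$ to the others. Reading $\bot$ as falsity in a hypothesis keeps it entailed by the target and can only raise valuations. So counterexamples remain valid.

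The bound $m$ can also be dropped, after increasing $C$. Run copies with the guesses $2,4,8,\dots$, give the $i$-th copy a fraction $2^{-i}$ of the time, and stop at the first 'yes'. A copy that gets stuck is abandoned. The procedure $\mathsf{Close}$ keeps hypotheses sound for every guess.

The teacher need not hold a possibilistic theory at all. It may, for instance, report the confidence scores of a trained model.

**Corollary 13.** *Let $F$ be any function from Horn clauses to $[0,1]$ that is uniformly within $\varepsilon$ of the valuations of some possibilistic Horn KB with $m$ clauses. Let $\delta$ be as in Theorem 12. Suppose the teacher decides whether $F(\varphi)\ge\alpha$, and returns a clause on which a hypothesis differs from $F$ by more than $\delta+\varepsilon$ whenever there is one. Then a possibilistic Horn KB uniformly within $\delta+\varepsilon$ of $F$ can be found in expected polynomial time.*

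*Proof.* Take the assumed KB as the target. All membership answers and all counterexamples are allowed for it, so the bound on the number of rounds in Theorem 12 applies. ∎

We finish with the PAC model. Random examples make Lemma 10 unnecessary, and the error decreases.

**Theorem 14.** *Possibilistic Horn KBs have a sound PAC $\delta$-learner with $\delta=O(\varepsilon\log^3(2mn))$. Flat ones have such a learner with $\delta=O(\varepsilon\log(2n))$. Both run in expected time polynomial in $m$, $n$, $p$, $1/\eta$ and $\log(1/\gamma)$.*

*Proof.* In the general case, put $L=L(d)=O(\lambda^3)$ and $N_0=n(L+1)q$. In the flat case, put $L=\lceil\log(2n+2)\rceil$ and $N_0=nm2^L$. Let $\delta=(2L+5)\varepsilon$.

**Claim 14.1.** *Let $H$ be a Horn KB, and let $A_i\to b_i$, for $1\le i\le N_0$, be entailed by $T_0$ but not by $H$. In expected polynomial time one can find a clause that is entailed by $T_{L+1}$ and violated by at least $2n+2$ of the sets $X_i=H[A_i]$.*

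*Proof.* In the general case, start with $\mathcal M=\emptyset$ and apply Lemma 9 with $\Delta=d$ to each $X_i$. At least $q$ of the triples have the same $c$ and $j$. Let $\Omega$ list the sets $Y$ of $q$ such triples. Its singletons are $j$-faces. Merge $s\ge2n+2$ of them into a $(j+d)$-face $U$, and put $R=\bigcap U$ and $M=\mathsf{Close}(R)$. If $c\in M$, then $R\to c$ is the required clause. Otherwise, add $M$ to $\mathcal M$ and start again with the enlarged list. By the proof of Claim 11.1, this happens at most $mn$ times.

In the flat case, a non-tautological clause $A\to b$ follows from $T_j$ iff $A$ contains the body of a clause of $T_j$ with head $b$. Choose $m2^L$ indices with the same head $b_i=b$, and let $\Omega$ list their sets $X_i$. The clauses with head $b$ form a ladder of their own. Its tests are the original ones, modified to reject non-tautological clauses with other heads. In this ladder, the singletons of $\Omega$ are $0$-faces. Lemma 6 selects $2^L$ sets whose intersection $R$ contains the body of a clause of $T_L$ with head $b$. Return $R\to b$. ∎

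The learner draws a sample $S$ and computes $\alpha$ for each member by Lemma 2. It discards tautologies. It also discards the members with $\alpha^-\le0$, whose valuation in $t$ is below $\delta$. At most $3m$ values of $\alpha$ remain.

For each of these values, the learner builds $H_\alpha$ on the ladder at $\alpha$, starting from $\emptyset$. Let $S'$ list the members of $S$ with estimate $\alpha$ that $H_\alpha$ does not yet entail. While $S'$ is nonempty, the learner draws $N_0$ of its members independently and applies Claim 14.1. It adds the resulting clause to $H_\alpha$ if the clause is violated by at least a fraction $1/(2N_0)$ of the sets $H_\alpha[A]$ with $A\to b$ in $S'$.

A fixed clause with a smaller fraction is violated in $2n+2$ of the draws with probability at most $2^{-2n-2}$. There are $n2^n$ clauses, so each trial adds a clause with probability at least $3/4$.

The sum of $n-|H_\alpha[A]|$ over $S'$ lies between $|S'|$ and $n|S'|$. Each added clause lowers it by at least $|S'|/(2N_0)$, which is at least a fraction $1/(2nN_0)$ of its value. Hence $S'$ is empty after at most $2nN_0\ln(n|S|)+1$ additions.

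The output $h$ is given by (3). It satisfies $t\models h$, and $\mathsf{val}(\varphi,h)\ge\mathsf{val}(\varphi,t)-\delta$ for all $\varphi\in S$. Its length is at most $\nu=\mathrm{poly}(m,n,p)\cdot\log(2|S|)$ bits. As in Blumer et al. [1987], the probability that some KB of at most $\nu$ bits satisfies this inequality on $S$, but fails it with probability above $\eta$ under $\mathcal D$, is at most $2^{\nu+1}\exp(-\eta|S|)$. A sample of polynomial size makes this at most $\gamma$. ∎

Theorems 4 and 14 together settle the flat case.

**Corollary 15.** *For polynomial time sound PAC learning of flat possibilistic Horn KBs with membership queries, the best attainable ratio $\delta/\varepsilon$ is $\Theta(\log n)$.*

## 5 Conclusion

Exact valuations are essential to the general transfer of learnability from classical to possibilistic logic. Horn logic does not depend on them. Its possibilistic theories can be learned in expected polynomial time from answers that are only approximately right and may be jointly inconsistent. The error then grows by at most a polylogarithmic factor, and by at least a logarithmic one.

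Our bounds are asymptotic, and the constants in Theorem 12 are large. The exact power of the logarithm remains open, as does the existence of a deterministic learner. Our lower bounds require hypotheses in the language of the target, and we do not know whether other hypotheses allow a constant ratio in polynomial time.
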